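# The Exact Number of Non-Adaptive Samples for Dominant Frequency Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many samples, with positions chosen in advance, are needed to find the dominant Discrete Cosine Transform (DCT) frequency of a signal in $[-1,1]^N$. If the largest coefficient exceeds all others in modulus by $M\le0.7\sqrt N$, the answer as $N\to\infty$ is $(1+o(1))N\log N/(NC+\log N)$, where $C$ is an explicit function of $M/\sqrt N$. With a fixed fraction fewer samples, the worst-case error of every non-adaptive scheme tends to one. We also extend the known two-frequency guarantee for the partial DCT to a finite-length exponential guarantee against any number of competitors. No estimator improves its full-spectrum error exponent when $k\gg\log N$ samples are drawn uniformly, $k/N$ stays away from one, and $kM^2/(N-k)$ is of order $\log N$.**

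***Index Terms*—Compressed sensing, Frequency estimation, Discrete cosine transforms, Sample complexity, Error exponents**

## I. Introduction

A battery-powered sensor pays for every sample, and often only one frequency is wanted from the data. A heart rate monitor is a typical case. The design in [1] reads that frequency from a partial DCT of $k$ random samples out of $N$. Its main theorem concerns two coefficients $X,Y$ of a signal in $[-1,1]^N$ with $X-Y=M>0$. Their partial sums satisfy

$$\Pr(X_K>Y_K)\ge\frac{M^2}{\frac{N-k}{N-1}\frac{2N-M^2}{k}+M^2}.\tag{1}$$

The failure probability in (1) decays only like $1/k$, and one competitor is treated at a time. The bound also leaves open whether another estimator or sampling pattern would need fewer samples.

We address these points with three theorems. Theorem 1 is an exponential bound against any number of competitors, valid at every length. Theorem 2 shows that its full-spectrum exponent is optimal among all estimators for uniform samples, in the regime stated in the abstract. Theorem 3 gives the optimal number of non-adaptive samples, including the leading constant, for every $M\le0.7\sqrt N$. The partial DCT attains this number when $M=o(\sqrt N)$. For larger $M$ we attain it by adding a screening step.

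Section II reviews earlier work, Section III contains the model and the proofs, and Section IV evaluates the bounds for a heart rate monitor.

## II. Background and Related Works

### A. Finding Large Coefficients

Locating large Fourier coefficients from few queries goes back to Goldreich and Levin [7]; see [2] for general abelian groups. The closest analysis of the partial transform is by Kunis and Rauhut [12]. They show that thresholding recovers an $s$-sparse trigonometric polynomial of dynamic range $\varrho$ from $17.89\,s\varrho^2\log(4N/\epsilon)$ random samples with probability $1-\epsilon$. A related correlation estimator is studied in [5]. For the sparse Fourier transform, [11] gives an $O(s\log N)$ sample bound and [9] a nearly matching lower bound.

These results fix orders of growth. We know of no earlier work that gives the optimal constant for arbitrary bounded signals, or the optimal gain from sampling a positive fraction of the signal.

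### B. Concentration and Error Exponents

Exponential bounds for one sum sampled without replacement are classical [10], [14] and continue to be refined [3], [13], [16]. For a single competitor, Theorem 1 is a bound of this known type. A union bound over such comparisons loses a factor of two in the threshold, which we avoid by Gallager's fractional moment [6]. The resulting exponent is the reliability function of orthogonal signals in Gaussian noise [6].

We also borrow Hájek's coupling [8], the change-of-measure arguments of channel coding [15], [18], and the product statistics used in testing by betting [17]. The main new ingredients are the bounded signals of Lemma 2 and the worst-case analysis of the product statistic in Theorem 3.

Two standard inequalities are used [4], [10].

* **Hoeffding.** If $g$ has independent entries in $[-1,1]$, or is standard Gaussian, then $\Pr(|\langle c,g-\mathbb Eg\rangle|\ge s\|c\|)\le2e^{-s^2/2}$. A sum of $k$ draws without replacement from numbers in $[-b,b]$ deviates from its mean by $sb\sqrt k$ or more with at most the same probability.
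* **Bernstein.** If the $\xi_i$ are independent and centered, $|\xi_i|\le b<3$, and their variances sum to $V$, then $\log\mathbb Ee^{\sum\xi_i}\le V/(2(1-b/3))$.

### C. DCT Basis

For $0\le i<N$ let $\theta_i=\pi(2i+1)/(2N)$. The orthogonal DCT matrix $D$ has rows $D_0(i)=N^{-1/2}$ and

$$D_l(i)=\sqrt{2/N}\cos(l\theta_i),\qquad 1\le l<N.$$

We need the following *aliasing rule*. The vector $(\cos m\theta_i)_i$ is even in the integer $m$, changes sign when $m$ increases by $2N$, and vanishes for $m=N$. It therefore equals $\pm(\cos m'\theta_i)_i$, where $0\le m'\le N$ and $m'\equiv\pm m\pmod{2N}$.

Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm.

## III. Theory

### A. Dominant Frequency Signal Model

Write $a_l=\langle D_l,x\rangle$.

**Definition 1.** *The class $\mathcal S_j$ of signals with dominant frequency $j$ and degree at least $M$ consists of all $x\in[-1,1]^N$ with $|a_j|-|a_l|\ge M$ for every $l\ne j$.*

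**Definition 2.** *A non-adaptive scheme draws a $k$-element set $K$ from any distribution, independently of $x$. It then applies a possibly randomized rule $\hat J$ to $(K,x_K)$. Its error is $\max_j\sup_{x\in\mathcal S_j}\Pr(\hat J\ne j)$.*

Let $\varepsilon^*$ be the infimum of the error over all such schemes, and $\varepsilon^{\rm u}$ the infimum over those with uniform $K$. Both are nonincreasing in $M$. They are also nonincreasing in $k$, since samples can be discarded at random. Let $\varepsilon^{\rm pd}$ be the error of the *partial DCT rule*, which draws $K$ uniformly and maximizes $|\tilde a_l|$, where $\tilde a_l=\sum_{i\in K}D_l(i)x_i$. Thus $\varepsilon^*\le\varepsilon^{\rm u}\le\varepsilon^{\rm pd}$.

Throughout, $p=k/N$, $n=\log N$ and $f=\mathbf 1_K-p\mathbf 1$.

### B. Dominant Frequency Estimator

Let $b_0$ be a row of $D$, and let each of $b_1,\dots,b_R$ be a row other than that one. Any of these vectors may be negated. We use the notation

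* $X=\langle b_0,x\rangle$ and $Y_r=\langle b_r,x\rangle$;
* $X_K$ and $Y_{r,K}$ for the same sums restricted to $K$;
* $\alpha=1-\frac12(k(1-p))^{-1/2}$, which exceeds $1/4$ for $1\le k<N$.

The exponent is expressed through

$$F(\Lambda,h)=\max_{0\le\rho\le1}\Big(\frac{\rho\Lambda}{1+\rho}-\rho h\Big)=\begin{cases}0,&\Lambda\le h,\\(\sqrt\Lambda-\sqrt h)^2,&h\le\Lambda\le4h,\\\Lambda/2-h,&\Lambda\ge4h.\end{cases}$$

**Theorem 1.** *Let $1\le k<N$, let $K$ be uniform, and let $x\in[-1,1]^N$. If $X-Y_r\ge M>0$ for $r=1,\dots,R$, then*

$$\Pr\big(X_K>\max_rY_{r,K}\big)\ge1-e^{-F(\Lambda,\log R)},\qquad\Lambda=\frac{\alpha^2kM^2}{2\big(N-k+\alpha M\sqrt{2N}/3\big)}.\tag{2}$$

*In particular, $\varepsilon^{\rm pd}\le e^{-F(\Lambda,\log2N)}$.*

**Lemma 1.** *If $K$ is uniform and $\|z\|_\infty<3$, then*

$$\log\mathbb Ee^{\alpha\langle f,z\rangle}\le\frac{p(1-p)\|z\|^2}{2(1-\|z\|_\infty/3)}.$$

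*Proof.* Order the indices at random. Let $K$ be the first $k$ and $S$ the first $B$ of them, where $B$ is an independent binomial $(N,p)$ variable. The indicators of $S$ are independent Bernoulli $(p)$ variables. Put

$$\mu=\mathbb E(k-B)_+=\mathbb E(B-k)_+\le\tfrac12\sqrt{k(1-p)}.$$

Given $K$, an index lies in $S$ with probability $1-\mu/k$ if it is in $K$, and $\mu/(N-k)$ otherwise. Hence $\mathbb E[\mathbf 1_S-p\mathbf 1\mid K]=\alpha_0f$ with $\alpha_0=1-\mu/(k(1-p))\ge\alpha$.

The moment generating function of the centered variable $\langle f,z\rangle$ is nondecreasing on $[0,\infty)$. Jensen's inequality therefore gives $\mathbb Ee^{\alpha\langle f,z\rangle}\le\mathbb Ee^{\langle\mathbf 1_S-p\mathbf 1,z\rangle}$, and Bernstein's inequality finishes the proof. □

*Proof of Theorem 1.* Let $\xi=\alpha(X_K-pX)$ and $\zeta_r=\alpha(Y_{r,K}-pY_r)$. Failure implies $\zeta_r-\xi\ge\alpha pM$ for some $r$. For $s>0$ and $0<\rho\le1$, the inequalities of Markov and Hölder bound its probability by

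$$e^{-s\rho\alpha pM}\,\mathbb E\Big[e^{-s\rho\xi}\Big(\sum_re^{s\zeta_r}\Big)^\rho\Big]\le e^{-s\rho\alpha pM}\big(\mathbb Ee^{-s\rho\xi}\big)^{1-\rho}\Big(\sum_r\mathbb Ee^{s\zeta_r-s\rho\xi}\Big)^\rho.$$

Set $t=s(1+\rho)$ and $\nu=\sqrt{2/N}$. Apply Lemma 1 to the entrywise products $-s\rho b_0x$ and $s(b_r-\rho b_0)x$. Their entries have modulus at most $t\nu$. By orthonormality their squared norms are at most $s^2\rho^2$ and $s^2(1+\rho^2)$.

Since $(1-\rho)\rho^2+\rho(1+\rho^2)=\rho(1+\rho)$, the logarithm of the failure probability is at most

$$\rho\log R-\frac\rho{1+\rho}\Big[t\alpha pM-\frac{p(1-p)t^2}{2(1-t\nu/3)}\Big].$$

For $t=\alpha M/(1-p+\alpha M\nu/3)$ we have $t\nu<3$, and the bracket equals $\Lambda$. Optimizing over $\rho$ proves (2). For the last claim take $b_0=\operatorname{sgn}(a_j)D_j$ and the competitors $\pm D_l$, $l\ne j$. □

A union bound over the case $R=1$ gives $Re^{-\Lambda/2}$, which is informative only for $\Lambda>2\log R$. The bound (2) is informative for $\Lambda>\log R$. For one competitor and small $\Lambda$, (1) can still be the better bound.

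### C. The Limits of Random Sampling

We now show that the threshold and the exponent in (2) cannot be improved.

**Theorem 2.** *Let $N\to\infty$ with $k/\log N\to\infty$, $\limsup k/N<1$, and*

$$\frac{kM^2}{2(N-k)\log N}\to\tau\in(0,\infty).$$

*(a) If $\tau<1$, then $\varepsilon^*\to1$.*

*(b) If $\tau>1$, then $\varepsilon^{\rm pd}$ and $\varepsilon^{\rm u}$ both equal $N^{-F(\tau,1)+o(1)}$.*

*(c) If $1<\tau\le4$, the same formula holds for $\varepsilon^*$.*

The hypotheses give $\alpha\to1$, $M=o(\sqrt N)$ and $\Lambda\sim\tau n$. The upper bounds thus follow from Theorem 1.

The lower bounds are hardest when $k$ is proportional to $N$. Then $M$ has order $\sqrt{\log N}$, as does the largest coefficient of a signal of random signs, so planting a cosine in random signs loses a constant factor. We instead build bounded signals in which $N^{1-o(1)}$ coefficients are held at one common level.

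Fix a scheme and $\delta>0$. By passing to subsequences we may assume that $p$ converges. Put

$$M'=(1+\delta)M,\qquad\tau'=(1+\delta)^2\tau,\qquad\lambda=\frac{pM'^2}{1-p}=(2\tau'+o(1))n.$$

*1) Candidate frequencies.* Let $G=D\operatorname{diag}(f)D^T$. Then $\sum_{j,l}G_{jl}^2=\|f\|^2\le k$. For $j\ge1$ we have $G_{jj}=N^{-1}\sum_if_i\cos2j\theta_i$, so the aliasing rule and Bessel's inequality give $\sum_{j\ge1}G_{jj}^2\le p$.

Let $\mathcal L\subset\{1,\dots,N-1\}$ have size $L=\lfloor Nn^{-8}\rfloor$. Call $j\in\mathcal L$ *good* for $K$ if

$$|G_{jj}|\le pk^{-1/4},\qquad\sum_{l\in\mathcal L\setminus\{j\}}G_{jl}^2\le n^{-7}.$$

If $\mathcal L$ and $j\in\mathcal L$ are uniformly random, then $G_{jj}^2$ has mean at most $p/(N-1)$, and the second sum has mean $O(n^{-8})$. By Markov's inequality, $j$ fails to be good with probability $O(k^{-1/2}+1/n)$. We can therefore fix $\mathcal L$ so that, on average over $K$, a fraction $1-o(1)$ of its elements is good.

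Let $H$ have rows $h_l=\pm D_l$, $l\in\mathcal L$. Its columns have squared norm at most $2n^{-8}$. Hoeffding's inequality for random signs shows that the signs can be fixed so that

$$\|H^T\mathbf 1\|_\infty=O(n^{-7/2}).\tag{3}$$

*2) Shifts.* For $j\in\mathcal L$ define $v^j=M'h_j$ and $w^j=\operatorname{diag}(f)v^j/(1-p)$. Note that $w^j=v^j$ on $K$. The identity $f_i^2=p(1-p)+(1-2p)f_i$ gives

$$\langle w^j,w^l\rangle=\lambda\big(\mathbf 1_{j=l}+O(|G_{jl}|/p)\big).\tag{4}$$

In particular $\|w^j\|^2\sim\lambda$ for good $j$.

Call $d\in\mathbb R^N$ *admissible* if $|d_i|\le\sqrt{2/N}\,M'|f_i|/(1-p)$ for all $i$. Then $\|d\|^2\le2\lambda$ and $\|d\|_\infty=O(M/\sqrt N)$. All convex combinations of $0$ and the $w^j$ are admissible.

Let $u\in\mathbb R^N$ have independent entries with density $e^{-|s|}/2$, and let $\gamma\in\mathbb R^{\mathcal L}$ be an independent standard Gaussian vector. Write $P^d$ for the law of $(u+d,\gamma)$ on the space $\Omega$ of pairs $(y,z)$.

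Under $P^d$, the variable $\log(\mathrm dP^d/\mathrm dP^{d'})$ is $\sum_i(|u_i+s_i|-|u_i|)$ with $s=d-d'$. Its mean is $\sum_i(|s_i|+e^{-|s_i|}-1)\le\|s\|^2/2$, and its variance is at most $\|s\|^2$. Suppose $\|d-d'\|^2\le(2c+o(1))n$ for a constant $c$. By Chebyshev's inequality, every event $B$ then satisfies

$$P^{d'}(B)\ge N^{-c-o(1)}\big(P^d(B)-o(1)\big).\tag{5}$$

*3) Hard signals.* All estimates below are uniform in $K$, good $j$ and admissible $d$.

**Lemma 2.** *There are random signals $x^j$, $j\in\mathcal L$, independent of $K$, with the following property. For each value of $K$ there is one map $\Psi:\Omega\to\mathbb R^K$, and for each good $j$ an event $V_j\subset\Omega$, such that*

*(i) $P^d(V_j)\to1$ for admissible $d$;*

*(ii) for every Borel set $B\subset\mathbb R^K$,*

$$\Pr(x^j\in\mathcal S_j,\ x^j_K\in B)\ge(1-o(1))\,P^{w^j}(V_j\cap\{\Psi\in B\}).$$

*Proof.* Write $\bar w=v^j-w^j$, which vanishes on $K$. Scalar functions act on vectors entrywise.

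*Case $p\to0$.* Here $M/\sqrt n\to\infty$. Let $x^j=\operatorname{sgn}(u+v^j)$. With $y=u+w^j$ this is $\operatorname{sgn}(y+\bar w)$. Thus (ii) holds with $\Psi=\operatorname{sgn}(y_K)$ and $V_j=\{\operatorname{sgn}(y+\bar w)\in\mathcal S_j\}$.

We have $\mathbb E\operatorname{sgn}(u_i+s)=s+O(s^2)$. Under $P^d$, the mean of $\operatorname{sgn}(y+\bar w)$ is therefore within $\|d-w^j\|+o(M)=o(M)$ of $v^j$ in norm. By Hoeffding's inequality, with probability $1-O(1/N)$ all DCT coefficients are within $2\sqrt n=o(M)$ of their means. The degree is then at least $M'-o(M)\ge M$, which proves (i).

*Case $\lim p>0$.* Here $M$ has order $\sqrt n$. Let

$$T(s)=\tanh(ns),\qquad\bar T(s)=\mathbb ET(u_0+s),\qquad\kappa=\bar T'(0).$$

Since $T'\ge0$ integrates to $2$ and concentrates at zero, $\kappa\to1$ and $|\bar T(s)|\le|s|$. Since $|T''|\le n^2$, also $\bar T(s)=\kappa s+O(n^2s^2)$.

Let $e_j$ be the $j$th unit vector of $\mathbb R^{\mathcal L}$, and define

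$$g=T(u+v^j),\qquad x^j=(1-\tfrac1n)\big[g+H^T\big(n\mathbf 1-Hg-\gamma/n+\kappa M'e_j\big)\big].\tag{6}$$

This does not involve $K$. Now change variables to

$$y=u+w^j,\qquad z=\gamma+\Delta(y),\qquad\Delta(y)=n\big\{H[T(y+\bar w)-T(y)]-\kappa M'e_j\big\}.$$

Then (6) becomes

$$x^j=(1-\tfrac1n)\big[T(y+\bar w)+H^T\big(n\mathbf 1-HT(y)-z/n\big)\big].\tag{7}$$

Because $\bar w$ vanishes on $K$, the restriction of (7) to $K$ is a function $\Psi(y,z)$ that does not depend on $j$. The law of $(y,z)$ has density $\exp(\langle z,\Delta\rangle-\|\Delta\|^2/2)$ with respect to $P^{w^j}$.

Let $V_j$ be the event that (7) lies in $\mathcal S_j$, that $\|\Delta\|\le1/n$, and that $|\langle z,\Delta\rangle|\le1/n$. The density is at least $e^{-2/n}$ on $V_j$, which proves (ii).

To prove (i), work under $P^d$ and put $Z=T(y+\bar w)-T(y)$. Its entries are independent, and $|Z_i|\le n|\bar w_i|$. We have

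$$\begin{aligned}
\mathbb E\|H(Z-\mathbb EZ)\|^2&\le2n^{-8}\cdot n^2\|\bar w\|^2=O(n^{-5}),\\
\|\mathbb EZ-\kappa\bar w\|&=O(n^3/\sqrt N),\\
\|H\bar w-M'e_j\|^2&=\frac{M'^2}{(1-p)^2}\sum_{l\in\mathcal L}G_{jl}^2=O(n^{-6}).
\end{aligned}$$

The last line uses that $j$ is good. Together these give $\mathbb E\|\Delta\|^2=O(n^{-3})$. As $z$ is standard Gaussian and independent of $y$, also $\mathbb E\langle z,\Delta\rangle^2=O(n^{-3})$. Both conditions on $\Delta$ therefore hold with probability $1-O(1/n)$.

The remaining estimates hold simultaneously with probability $1-o(1)$, by Hoeffding's inequality with $s=2\sqrt n$.

* *Amplitude.* The rows of $H^TH$ and of $H^T$ have norm $O(n^{-4})$, and $\|\mathbb ET(y)\|\le\|d\|=O(\sqrt n)$. So all entries of $H^THT(y)$ and $H^Tz$ are $O(n^{-7/2})$. With (3), the second term in the bracket of (7) has entries $O(n^{-5/2})$, which is below $1/n$. Hence $\|x^j\|_\infty\le1$.
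* *Frequencies in $\mathcal L$.* By (6), $Hx^j=(1-\frac1n)(n\mathbf 1-\gamma/n+\kappa M'e_j)$, where $\gamma=z-\Delta$ has entries $O(\sqrt n)$. So $|a_j|\ge n-1$, and $|a_j|$ exceeds the other moduli in $\mathcal L$ by $(1-o(1))M'\ge M$.
* *Other frequencies.* For $l\notin\mathcal L$ we have $|a_l|\le|\langle D_l,g\rangle|\le\|d+\bar w\|+2\sqrt n=O(\sqrt n)$. This is below $n-1-M$.

Thus (7) lies in $\mathcal S_j$ with probability $1-o(1)$. □

*Proof of Theorem 2.* Condition on $K$ and on the internal randomness of the rule. Extend the rule arbitrarily outside $[-1,1]^K$, and regard $\hat J=\hat J(K,\Psi)$ as a function on $\Omega$. By Lemma 2, the error $\varepsilon$ of the scheme satisfies

$$\varepsilon\ge(1-o(1))\,\mathbb E\,\frac1L\sum_{j\text{ good}}P^{w^j}(V_j\cap\{\hat J\ne j\}).\tag{8}$$

*Any sampling distribution.* Fix $0<\beta\le1$ with $\beta^2\tau'<1$. By (5) with $d=\beta w^j$ and $d'=0$,

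$$P^{\beta w^j}(\hat J=j)\le N^{\beta^2\tau'+o(1)}P^0(\hat J=j)+o(1).$$

The numbers $P^0(\hat J=j)$ sum to at most one, and $L=N^{1-o(1)}$. Together with Lemma 2(i), this gives

$$\mathbb E\,\frac1L\sum_{j\text{ good}}P^{\beta w^j}(V_j\cap\{\hat J\ne j\})\to1.\tag{9}$$

If $\tau<1$, take $\delta$ small and $\beta=1$. Then (8) and (9) prove (a).

If $\tau>1$, apply (5) with $d=\beta w^j$ and $d'=w^j$. From (8) and (9) we get $\varepsilon\ge N^{-(1-\beta)^2\tau'-o(1)}$. Letting $\beta\uparrow1/\sqrt{\tau'}$ and $\delta\downarrow0$ yields

$$\varepsilon^*\ge N^{-(\sqrt\tau-1)^2-o(1)}.$$

This proves (c), and also (b) for $\tau\le4$.

*Uniform sampling with $\tau>4$.* Each $G_{jl}$ is a centered sum of $k$ draws from numbers in $[-2/N,2/N]$. So with probability $1-o(1)$ we have $\max_{j,l}|G_{jl}|\le6p\sqrt{n/k}=o(p)$, and at least $L/2$ candidates are good. Fix such a $K$.

Choose $c$ with $2\sqrt{\tau'}<c<\tau'$. For $m\in\mathcal L$ put $S_m=\langle w^m,\operatorname{sgn}y\rangle$. For distinct good $j,l$, let $B_{jl}$ be the event that $\{m:S_m\ge cn\}=\{j,l\}$. These events are disjoint for different unordered pairs.

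Take $d=(w^j+w^l)/2$. By (4), the mean of $S_m$ under $P^d$ is $(\tau'+o(1))n$ for $m\in\{j,l\}$, and $o(n)$ otherwise. By Hoeffding's inequality, $S_j$ and $S_l$ exceed $cn$ with probability $1-o(1)$. Each other $S_m$ reaches $cn$ with probability at most $N^{-c^2/(4\tau')+o(1)}=o(1/N)$. Hence $P^d(B_{jl}\cap V_j\cap V_l)\to1$.

The rule cannot output both $j$ and $l$. So for one of them, say $j$,

$$P^d(B_{jl}\cap V_j\cap\{\hat J\ne j\})\ge\tfrac12-o(1).$$

Since $\|d-w^j\|^2=(\tau'+o(1))n$, (5) shows that this event has $P^{w^j}$-probability at least $N^{-\tau'/2-o(1)}$. Summing over the $N^{2-o(1)}$ pairs in (8) gives $\varepsilon\ge N^{1-\tau'/2-o(1)}$. Let $\delta\downarrow0$ to complete (b). □

### D. The Optimal Number of Samples

A cosine of amplitude $A$ has degree $A\sqrt{N/2}$. Accordingly, put

$$A=M\sqrt{2/N},\qquad C(A)=1-\sqrt{1-A^2}+\log\frac{1+\sqrt{1-A^2}}2.$$

Then $C(A)>0$ for $0<A\le1$, and $C(A)\sim A^2/4$ as $A\to0$.

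When $A$ does not tend to zero, we screen the frequencies before applying the partial DCT.

**Algorithm 1: Screened partial DCT**

1. Let $\mathcal Z$ be the set of frequencies $l$ such that $N$ divides $rl$ for some integer $1\le r\le n+1$.
2. For each $l\notin\mathcal Z$ compute $W_l^\pm=\prod_{i\in K}(1\pm Ax_i\cos l\theta_i)$.
3. Keep the frequencies in $\mathcal Z$ and those with $\max(W_l^+,W_l^-)\ge N\log N$.
4. Output the kept frequency with the largest $|\tilde a_l|$.

**Theorem 3.** *Let $N\to\infty$, let $0<M=M(N)\le0.7\sqrt N$, and fix $0<\eta<1$. Define*

$$k^*=\frac{N\log N}{NC(A)+\log N}.\tag{10}$$

*(a) If $k\le(1-\eta)k^*$, then $\varepsilon^*\to1$.*

*(b) If $k\ge\min\{N,(1+\eta)k^*\}$, then $\varepsilon^{\rm u}\to0$. If also $M=o(\sqrt N)$, then $\varepsilon^{\rm pd}\to0$.*

*Proof.* By passing to subsequences we may assume that $A$ converges. Note that $A<0.99$ and $k^*/(N-k^*)=n/(NC(A))$.

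*1) The case $A\to0$.* Here $NC(A)\sim M^2/2$ and $k^*/n\to\infty$.

For (a), monotonicity lets us take $k=\lfloor(1-\eta)k^*\rfloor$. Then $p\le1-\eta$, and the ratio in Theorem 2 is at most $1-\eta+o(1)$. Increase $M$ until the ratio equals $1-\eta/2$. This cannot increase $\varepsilon^*$, and Theorem 2(a) applies.

For (b), the case $k=N$ is trivial. Otherwise $(1+\eta)k^*<N$, so $NC(A)>\eta n$ and $n/k=O(C(A))$. By (2),

$$\frac n\Lambda=\frac{2(N-k)n}{\alpha^2kM^2}+\frac{4n}{3\alpha kA}.$$

The second term is $O(C(A)/A)=o(1)$. If $\alpha\to1$, the first term is at most $(1+o(1))/(1+\eta)$. On a subsequence where $\alpha$ stays away from one, $N-k$ is bounded and the first term is $o(1)$. Hence $\liminf\Lambda/n\ge1+\eta$, and Theorem 1 gives $\varepsilon^{\rm pd}\to0$.

*2) An expansion.* From now on $A$ has a positive limit, so $k^*\sim n/C(A)$. Let $q=A/(1+\sqrt{1-A^2})<0.9$. Then

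$$1+A\cos\omega=\frac{|1+qe^{\mathrm i\omega}|^2}{1+q^2},\qquad C(A)=Aq-\log(1+q^2).$$

Expanding the logarithm gives $\log(1\pm A\cos\omega)=\varphi_0(\omega)\pm\varphi_1(\omega)$, where, with $r$ running over positive integers,

$$\varphi_0(\omega)=-\log(1+q^2)-2\sum_{r\text{ even}}\frac{q^r}r\cos r\omega,\qquad\varphi_1(\omega)=2\sum_{r\text{ odd}}\frac{q^r}r\cos r\omega.$$

By concavity in $s$,

$$\log(1+sA\cos\omega)\ge\varphi_0(\omega)+s\varphi_1(\omega),\qquad-1\le s\le1.\tag{11}$$

*3) Proof of (b).* We may take $k=\lceil(1+\eta)k^*\rceil=O(n)$ and use Algorithm 1. Let $x\in\mathcal S_j$. By symmetry assume $a_j>0$.

We first show that $j$ is kept. Suppose $j\notin\mathcal Z$, and put $b=\max_{l\ne j}|a_l|$. For $2\le r\le n$, none of $(r-1)j$, $rj$, $(r+1)j$ is divisible by $N$. By the aliasing rule, $(\cos rj\theta_i)_i=\pm\sqrt{N/2}\,D_l$ for some $l\notin\{0,j\}$. This vector has mean zero, and its inner product with $x$ has modulus at most $b\sqrt{N/2}$.

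Averaging (11) and using $a_j\ge M+b$, we obtain

$$\frac1N\sum_i\log(1+Ax_i\cos j\theta_i)\ge-\log(1+q^2)+\sqrt{\frac2N}\Big[q(M+b)-b(\operatorname{artanh}q-q)\Big]-O(q^n).$$

The function $(\operatorname{artanh}q)/q$ increases and is below $2$ at $q=0.9$. So the coefficient of $b$ is nonnegative, and the right side is at least $C(A)-o(1)$. The summands are uniformly bounded. By Hoeffding's inequality, $\log W_j^+\ge(1+\eta-o(1))n$ with probability $1-o(1)$, and then $j$ is kept.

Next call $l$ *light* if $l\notin\mathcal Z$ and $|a_l|\le\sqrt N/n$. For such $l$, the positive numbers $1\pm Ax_i\cos l\theta_i$ have mean at most $1+1/n$. Maclaurin's inequality states that the average product of $k$ of them, taken at distinct indices, is at most the $k$th power of their mean. Thus

$$\mathbb EW_l^\pm\le(1+1/n)^k=O(1).$$

By Markov's inequality, the probability that any light frequency is kept is $O(1/n)$.

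The other frequencies form a set that does not depend on $K$. It has $O(n^2)$ elements, because $|\mathcal Z|\le(n+1)^2$ and $\sum_la_l^2\le N$. Apply Theorem 1 to this set, with $R=O(n^2)$ and $\Lambda$ of order $n$. With probability $1-o(1)$, the value $|\tilde a_j|$ is the largest in the set, so the algorithm outputs $j$.

*4) Proof of (a).* Take $k=\lfloor(1-\eta)k^*\rfloor$. Let $A'=(1+\delta)A$, with $\delta>0$ so small that $A'\le0.995$ and $kC(A')\le(1-\eta/2)n$ for large $N$.

Draw $J$ uniformly from $\{1,\dots,N-1\}$. Given $J$, let the $x_i$ be independent signs with means $A'\cos J\theta_i$. Then $\mathbb E[x\mid J]=(1+\delta)MD_J$, so Hoeffding's inequality gives $x\in\mathcal S_J$ with probability $1-o(1)$.

Fix any $K$. The log-likelihood ratio of $x_K$ against uniform signs is

$$\ell_J=\sum_{i\in K}\log(1+A'x_i\cos J\theta_i).$$

Given $J$, its variance is $O(k)$ and its mean is $\sum_{i\in K}I(J\theta_i)$. Here $I(\omega)=\varphi_0(\omega)+A'\cos\omega\,\varphi_1(\omega)$, with $\varphi_0,\varphi_1$ formed from $A'$. By step 2,

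$$I(\omega)=C(A')+\sum_{r\ge1}c_r\cos r\omega,$$

where the $c_r$ decay geometrically, uniformly in $N$.

Put $\Gamma(m)=\sum_{i\in K}\cos m\theta_i$. Parseval's identity and the aliasing rule give $\sum_{m=0}^{2N-1}\Gamma(m)^2=Nk$. Multiplication by $r$ modulo $2N$ is at most $r$-to-one, so $\mathbb E\,\Gamma(rJ)^2\le2rk$. By Minkowski's inequality, $\ell_J-kC(A')$ has root mean square $O(\sqrt k)$.

Thus $\ell_J\le(1-\eta/3)n$ with probability $1-o(1)$. Let $Q$ be the uniform law on signs. For every rule,

$$\Pr(\hat J=J)\le o(1)+\frac{N^{1-\eta/3}}{N-1}\sum_jQ(\hat J=j)\to0,$$

uniformly in $K$. Hence $\Pr(x\in\mathcal S_J,\ \hat J\ne J)\to1$, which proves (a). □

## IV. Design Example

### A. Heart Rate Estimation

The monitor in [1] uses $N=1024$ at 125 Hz and reports degrees above $9$ for a stable pulse. We take $M=9$. The cardiac band of 0.5–2.5 Hz contains 32 bins, so comparing moduli within it requires $R=62$. The full spectrum requires $R=2046$. Table I assumes the gap $M$ against every competitor counted, and its entries are rounded up.

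**TABLE I: Upper bounds on the failure probability**

| $k$ | (1), one competitor | (2), $R=1$ | (2), $R=62$ | (2), $R=2046$ |
|---|---|---|---|---|
| 128 | 0.143 | 0.101 | 0.99 | 1 |
| 256 | 0.067 | 0.0048 | 0.22 | 0.77 |
| 384 | 0.039 | $8.0\times10^{-5}$ | 0.0050 | 0.082 |
| 512 | 0.024 | $2.8\times10^{-7}$ | $1.7\times10^{-5}$ | $5.6\times10^{-4}$ |

A union bound of (1) over the cardiac band exceeds one in every row. For the full spectrum, (10) gives $k^*\approx147$. This figure is the first-order location of the transition and is not a finite-length guarantee.

### B. Discussion

Formula (10) can be read as $1/k^*=1/N+C(A)/\log N$. For $M=o(\sqrt N)$ it becomes

$$k^*\sim\frac{2N\log N}{M^2+2\log N}.$$

So a vanishing fraction of the samples suffices exactly when $M/\sqrt{\log N}\to\infty$.

Theorems 2 and 3 are asymptotic and concern the full spectrum and non-adaptive sampling. For $\tau>4$ we have not excluded a better exponent under nonuniform sampling. We do not treat $M>0.7\sqrt N$, that is, degrees beyond about 99% of that of a full-scale cosine. Nor do we determine the threshold of the unscreened partial DCT when $M$ is proportional to $\sqrt N$.

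## V. Conclusions

We have extended the two-frequency guarantee (1) to an exponential guarantee against any set of competitors, and shown that its full-spectrum exponent is optimal in the regime of Theorem 2. For every degree up to $0.7\sqrt N$, the number of non-adaptive samples needed to find the dominant frequency is asymptotic to (10). Uniform random sampling attains this number, and no other pattern fixed in advance improves its leading constant.
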